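# On the convergence of iteratively reweighted algorithms without strong convexity or smoothness of the penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted algorithms minimize a non-convex energy $F_1+F_2\circ G$ through a sequence of convex majorizers. Ochs, Dosovitskiy, Brox and Pock proved that the iterates converge if the subproblems are uniformly strongly convex and solved exactly, and if $F_2$ has a locally Lipschitz gradient. We drop strong convexity and allow inexact steps. For definable data, $F_2$ has to be smooth only along a countable family of affine subspaces, which admits separable penalties with kinks and affine pieces. The whole sequence converges unless two of its cluster points are *tied*, meaning that they solve the same linearized problem and have the same energy. For the reweighted $\ell_1$ algorithm, where infinite slopes are allowed too, the absence of ties is necessary and sufficient for the convergence of all runs.

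***Keywords*** — *iteratively reweighted algorithm, majorization-minimization, IRL1, IRLS, o-minimal structure, inexact subproblems*

# 1 Introduction

Many energies in image processing and sparse recovery have the form

$$F(x)=F_1(x)+F_2(G(x)),\tag{1}$$

where $F_1$ and the coordinates of $G$ are convex and $F_2$ is non-decreasing. Replacing $F_2$ by a non-decreasing convex majorizer gives a convex problem. Iterating this step yields the reweighted $\ell_1$ (IRL1), least squares (IRLS) and Huber algorithms.

The main theorem of Ochs, Dosovitskiy, Brox and Pock [21, Theorem 2] states that the iterates converge to a critical point. Besides the Kurdyka-Łojasiewicz (KL) property and smooth majorizers, it needs uniformly strongly convex subproblems, exact solutions, and a locally Lipschitz gradient of $F_2$. Strong convexity already fails for the $\ell_1$ denoising and total generalized variation experiments in [21]. A proximal term restores it, but changes the algorithm.

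We analyze the algorithm without such a term. One obstruction is easy to see: IRL1 can alternate between two solutions of the same subproblem that have the same energy. We call such a pair a tie. Our main result, Theorem 1, shows that ties are the only obstruction in each of three settings:

- the setting of [21] with strong convexity deleted;
- definable data and a non-smooth $F_2$ with *flat singularities*, a class containing all separable and all piecewise affine penalties;
- IRL1 and IRLS for separable concave penalties of possibly infinite slope, such as unsmoothed $\ell_p$.

Each step only has to achieve a fixed fraction of the best decrease of the majorizer.

The proof has two parts. First, the square roots of the energy decrements are summable. Without strong convexity this does not bound the steps, but it bounds the variation of the weights in every direction in which $F_2$ is smooth. Second, if the iterates do not converge, Baire's theorem provides two cluster points whose images under $G$ differ in such a direction. These two points are tied.

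# 2 Related work

Reweighting schemes for non-convex penalties were developed by Geman and Reynolds [11] and by Candès, Wakin and Boyd [5]. The theorem of [21] rests on the abstract result of Attouch, Bolte and Svaiter [1], which requires a decrease proportional to the squared step length.

Later work enlarged the problem class while retaining strong convexity or a proximal term. This applies to general majorization-minimization [3], non-convex majorizers [10], proximal IRL1 methods [22, 23] and inexact proximal methods [16]. It also applies to the analyses [14, 20] of the difference-of-convex (DC) algorithm. Liu, Pong and Takeda [17] removed the smoothness of the concave part for a proximal DC method.

Less is known without strong convexity. Meyer [19] showed that strict descent makes the steps vanish, which still allows a continuum of cluster points. The first step in the proof of Theorem 1 is his argument. An oscillation caused by a tie appears in [20, Example 2]. Merino, Riera and Villacís [18] recently studied DC and IRL1 iterations for non-convex total variation without strong convexity. They prove criticality of limit points, but not convergence.

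IRL1 can be read as a Bregman proximal point method with kernel $-F_2$. Chen, Fan and So [6] prove convergence of such methods for separable kernels that are strongly convex, of class $C^3$ in the interior, and of infinite slope at the boundary. This is the closest result for power penalties, and their parametrization of the power kernel corresponds to the substitution in (11) below. Our $F_2$ may have kinks and affine pieces, and in general need be neither separable nor concave.

Selecting a point of slowest descent on each level set is the talweg idea of Kurdyka [13], see also [2]. We apply it to the decrease of the majorizer instead of the slope. Length bounds that are uniform in the starting point are known for gradient descent [12]. The use of an auxiliary nearly stationary point in the KL case follows [9], and our inexactness rule is of the type used in [15, 18].

# 3 The model

Let $F_1\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous (lsc) and convex. Let $G\colon\mathbb R^n\to Y\subset\mathbb R^m$ have convex coordinates, where $Y$ is a product of intervals that are unbounded above. Let $F_2\colon Y\to\mathbb R$ be continuous and non-decreasing in each coordinate. We assume that $F$ is coercive and write $\underline F=\min F$. The Euclidean norm is $|\cdot|$. *Definable* refers to one fixed o-minimal structure, see the Appendix.

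**Definition 1** (flat singularities)**.** An affine subspace $A$ is *good* at $\bar y\in Y$ if $\bar y\in A$ and there are $\varepsilon,\Lambda>0$ with the following property. For all $y\in Y$ with $|y-\bar y|\le\varepsilon$ and all unit vectors $d$ parallel to $A$, the segment $y+[-\varepsilon,\varepsilon]d$ lies in $Y$, and $s\mapsto F_2(y+sd)$ has a $\Lambda$-Lipschitz derivative on $[-\varepsilon,\varepsilon]$.

The function $F_2$ has *flat singularities* if there is a countable family $\mathcal A$ of affine subspaces that contains a good subspace at every point of $Y$.

**Example 1.** The following functions have flat singularities. In each case we intersect the stated subspaces with the affine hulls of the faces of $Y$.

1. Functions with a locally Lipschitz gradient. Take $\mathbb R^m$.
2. Functions $g(By)$, with $B$ linear and $g$ of class $C^2$ outside a finite set $Z$. Take $\mathbb R^m$ and the fibers $B^{-1}(z)$, $z\in Z$.
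3. Continuous functions that are polynomial on each cell of a finite hyperplane arrangement. Take $\mathbb R^m$ and all intersections of the hyperplanes.
4. Finite sums of functions with flat singularities. Take intersections of the subspaces.

A definable function of one variable is $C^2$ outside a finite set. Hence *every separable definable penalty has flat singularities*, including SCAD, MCP and capped $\ell_1$. So do the non-separable penalties $\sum_i y_i-|y|$ and the sum of the $r$ smallest coordinates.

We define the set $W(y)$ of *weights* in two cases.

- **Lipschitz case.** $F_2$ is locally Lipschitz on an open convex set containing $Y$. Then $W(y)$ consists of the non-negative vectors in Clarke's generalized gradient [7]. The latter is $\{\nabla F_2(y)\}$ for $C^1$ functions and the superdifferential for concave ones. The map $W$ is bounded on compact sets.
- **Hölder case.** $Y=[0,\infty)^m$ and $F_2(y)=\sum_i f_i(y_i)$, where each $f_i$ is concave and $f_i(s)-f_i(0)=O(s^\alpha)$ as $s\downarrow0$, for some $\alpha>0$. Then $w\in W(y)$ means that $w_i$ lies between the one-sided derivatives of $f_i$ at $y_i$. At $y_i=0$ it is the right derivative, which may be $\infty$. We set $\infty\cdot0=0$.

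In both cases the graph of $W$ is closed in $Y\times[0,\infty]^m$. The linearized energy is

$$\ell_{x,w}(x')=F_1(x')+F_2(G(x))+\langle w,G(x')-G(x)\rangle .$$

It is convex for $w\in W(G(x))$, and $\ell_{x,w}(x)=F(x)$.

**Definition 2** (stationary points, ties)**.** A point $x\in\operatorname{dom}F$ is *stationary with weight* $w\in W(G(x))$ if it minimizes $\ell_{x,w}$. If, in addition, $x'\ne x$ minimizes $\ell_{x,w}$ and $F(x')=F(x)$, then $(x,x')$ is a *tie*.

Suppose $x$ is stationary and $W(G(x))$ is a single finite vector. Then $F(x')=\ell_{x,w}(x')+o(|x'-x|)$, so $0\in\partial F(x)$, and $x$ is a critical point in the sense of [21]. At a kink, stationarity is the weaker condition $0\in\partial F_1(x)+\sum_i w_i\partial G_i(x)$ that is customary in DC programming. An infinite weight acts as the constraint $G_i=0$.

# 4 Inexact convex majorization minimization

**Method 1.**

- *Initialization:* Choose $x^0\in\operatorname{dom}F$ and $\sigma\in(0,1]$.
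- *Iterations $(k\ge0)$:* Put $y^k=G(x^k)$. Choose a convex $F_2^k\colon\mathbb R^m\to\mathbb R$ that is non-decreasing on $Y$, majorizes $F_2$ on $Y$, and equals $F_2$ at $y^k$. With $Q_k=F_1+F_2^k\circ G$ and $\delta_k=F(x^k)-\min Q_k$, choose any $x^{k+1}$ such that

$$Q_k(x^{k+1})\le F(x^k)-\sigma\delta_k.\tag{2}$$

**Algorithm 2** (IRL1)**.** For concave $F_2$, run Method 1 with $F_2^k(y)=F_2(y^k)+\langle w^k,y-y^k\rangle$, where $w^k\in W(y^k)$ is arbitrary. Thus $Q_k=\ell_{x^k,w^k}$. In the Lipschitz case, concavity is meant on the open set containing $Y$. In the Hölder case, $F_2^k$ is considered on $Y$ and may take the value $\infty$.

The minimum of $Q_k$ exists because $Q_k$ is lsc and $Q_k\ge F$. The choice $\sigma=1$ gives the exact method of [21]. Rule (2) can be certified by replacing $\min Q_k$ with a dual lower bound.

We write

$$t_k=F(x^k),\qquad \Delta_k=t_k-t_{k+1},\qquad E_k=F_2^k-F_2\ge0 .$$

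**Proposition 1.** *For all $k$,*

$$\sigma\delta_k+E_k(y^{k+1})\le\Delta_k,\tag{3}$$

$$Q_k(x^k)+Q_k(x^{k+1})-2Q_k\big(\tfrac{x^k+x^{k+1}}2\big)\le2\delta_k\le2\Delta_k/\sigma.\tag{4}$$

*Proof.* For (3), insert $Q_k(x^{k+1})=t_{k+1}+E_k(y^{k+1})$ into (2). In (4), the first two terms are each at most $t_k$, and $Q_k\ge t_k-\delta_k$. □

Since $\delta_k\ge0$, the values $t_k$ decrease to a limit $t_*$, and $\Delta_k,\delta_k\to0$. Fix $c\ge F(x^0)$. The iterates stay in the compact set $\mathcal L=\{F\le c\}$. Their set of cluster points $\Omega$ is non-empty and compact.

# 5 Convergence analysis

**Assumptions.** For general majorizers we keep the smoothness condition of [21], in the following form.

**(S)** There are $L\ge0$ and $\rho>0$ such that every $F_2^k$ has an $L$-Lipschitz gradient on $U=\{y:\operatorname{dist}(y,\operatorname{conv}G(\mathcal L))\le\rho\}$. Moreover, $w^k:=\nabla F_2^k(y^k)\in W(y^k)$.

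The last requirement is automatic when $y^k$ is interior to $Y$, and it is also used in the proof of [21, Proposition 5]. In the Lipschitz case, IRL1 satisfies (S) with $L=0$.

Throughout this section, one of the following holds.

- **(A)** $F_2$ has a locally Lipschitz gradient on an open convex set containing $Y$, $F$ is a KL function, and (S) holds.
- **(B)** We are in the Lipschitz case, $F_2$ has flat singularities, $F_1,F_2,G$ are definable, and (S) holds.
- **(C)** We are in the Hölder case, $F_1,F_2,G$ are definable, and the method is IRL1.

By Example 1, $F_2$ has flat singularities in all three settings. The choices of majorizers, weights and iterates need not be definable.

## 5.1 Cluster points

**Lemma 1.** *Let $x_j\to x$, $x_j'\to x'$, $w_j\in W(G(x_j))$, and $w_j\to w$ in $[0,\infty]^m$. Then $w\in W(G(x))$ and*

$$\lim_j\ell_{x_j,w_j}(x')=\ell_{x,w}(x')\le\liminf_j\ell_{x_j,w_j}(x_j').$$

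*Proof.* The graph of $W$ is closed, $F_1$ is lsc, and $G$ and $F_2$ are continuous. So only coordinates with $w_i=\infty$ need attention. For these, $G_i(x)=0$, and concavity gives

$$0\le w_{j,i}\,G_i(x_j)\le f_i(G_i(x_j))-f_i(0)\to0 .$$

If $G_i(x')>0$, both $w_{j,i}G_i(x')$ and $w_{j,i}G_i(x_j')$ tend to $\infty$. If $G_i(x')=0$, the first is zero and the second is non-negative. □

**Proposition 2.** *If $x^{k_j}\to x$ and $w^{k_j}\to w$, then $F(x)=t_*$ and $x$ is stationary with weight $w$. In particular, every point of $\Omega$ is stationary and has energy $t_*$.*

*Proof.* Under (S), whenever $G(x')\in U$, and hence for all $x'$ near $x$,

$$t_k-\delta_k\le Q_k(x')\le\ell_{x^k,w^k}(x')+\tfrac L2|G(x')-y^k|^2.\tag{5}$$

In (C) this holds for all $x'$ with $L=0$. Lemma 1 yields

$$t_*\le\ell_{x,w}(x')+\tfrac L2|G(x')-G(x)|^2 .$$

Taking $x'=x$ gives $t_*\le F(x)$, and lower semi-continuity gives equality. The last term is $O(|x'-x|^2)$ and $\ell_{x,w}$ is convex, so $x$ minimizes $\ell_{x,w}$. The final claim follows from the compactness of $[0,\infty]^m$. □

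## 5.2 Summability of the square roots of the decrements

**Lemma 2.** *Suppose that $(v_k)$ is non-increasing and bounded, and that for some $C>0$*

$$t_k-t_j\le C\Delta_k+(v_k-v_j)^2\qquad\text{for all }j>k.\tag{6}$$

*Then, with $N=\lceil4C\rceil$,*

$$\sum_k\sqrt{\Delta_k}\le2\sqrt N\,\big(\sqrt{t_0-t_*}+v_0-\inf_kv_k\big).$$

*Proof.* Put $a_k=\sqrt{\Delta_k}$ and $S=\sum_{k=0}^Ka_k$. The Cauchy-Schwarz inequality and (6) give

$$\sum_{i=0}^{N-1}a_{k+i}\le\sqrt{N(t_k-t_{k+N})}\le\tfrac N2a_k+\sqrt N(v_k-v_{k+N}).$$

Summing over $k=0,\dots,K$, we obtain

$$N\Big(S-\sum_{i<N}a_i\Big)\le\tfrac N2S+N^{3/2}\big(v_0-\inf_kv_k\big).$$

It remains to use $\sum_{i<N}a_i\le\sqrt{N(t_0-t_*)}$ and let $K\to\infty$. □

**Proposition 3.** *In each setting, $\sum_k\sqrt{\Delta_k}<\infty$. In (B), even without the assumption of flat singularities,*

$$\sum_k\sqrt{\Delta_k}\le M/\sqrt\sigma,\tag{7}$$

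*where $M$ depends only on $F_1,F_2,G,c$ and $L$.*

*Proof.* We verify (6), for all $k$ in (B) and for large $k$ otherwise. Recall that $\delta_k\le\Delta_k/\sigma$.

*Setting (B).* Let $R$ bound the norms of the weights on $G(\mathcal L)$. For $x\in\mathcal L$ and $|w|\le R$, put

$$q_{x,w}(x')=\ell_{x,w}(x')+\tfrac L2|G(x')-G(x)|^2,\qquad\delta(x,w)=F(x)-\inf_{\mathcal L}q_{x,w}.$$

Call $(x,w)$ *admissible* if $q_{x,w}\ge F$ on $\mathcal L$. In that case $0\le\delta(x,w)\le c-\underline F$. By (5), the pair $(x^k,w^k)$ is admissible and $\delta(x^k,w^k)\le\delta_k$.

Take admissible pairs $(x,w)$ and $(x',w')$, and let $y=G(x)$, $y'=G(x')$. By definition,

$$q_{x,w}(x')+q_{x',w'}(x)=F(x)+F(x')+\langle w-w',y'-y\rangle+L|y-y'|^2 .$$

The left side is at least $2F(x)-\delta(x,w)$. Hence

$$F(x)-F(x')\le\delta(x,w)+(L+1)\,|(y,w)-(y',w')|^2.\tag{8}$$

Let $T\subset[\underline F,c]$ be the set of values $F(x)$ of admissible pairs. For $t\in T$, let $(d(t),\gamma(t))$ be the lexicographically smallest point in the closure of the bounded set

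$$\big\{\big(\delta(x,w),(G(x),w)\big):(x,w)\text{ admissible},\ F(x)=t\big\}.$$

Then $d(t_k)\le\delta_k$, and (8) passes to the closures:

$$t-s\le d(t)+(L+1)|\gamma(t)-\gamma(s)|^2\qquad(s,t\in T).$$

Extend $\gamma$ by zero to $[\underline F,c]$. It is bounded and definable, so it has bounded variation by Fact 1. Let $V(t)$ be $\sqrt{L+1}$ times its variation on $[\underline F,t]$. Then (6) holds with $C=1/\sigma$ and $v_k=V(t_k)$. The function $V$ does not depend on the run, and $\lceil4/\sigma\rceil\le5/\sigma$. Lemma 2 gives (7).

*Setting (A).* The function $E_k$ and its gradient vanish at $y^k$. Its gradient is Lipschitz on $\operatorname{conv}G(\mathcal L)$, uniformly in $k$, and $G$ is Lipschitz on $\mathcal L$. Hence there is $\kappa>0$ such that $Q_k\le F+\kappa|\cdot-x^k|^2$ on $\mathcal L$ for all $k$.

Let $z^k$ minimize $F+2\kappa|\cdot-x^k|^2$, and put $r_k=|z^k-x^k|$. Then $2\kappa r_k^2\le t_k-F(z^k)$, so $z^k\in\mathcal L$. Also $\operatorname{dist}(0,\partial F(z^k))\le4\kappa r_k$. Evaluating $Q_k$ at $z^k$ gives

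$$\delta_k\ge t_k-F(z^k)-\kappa r_k^2\ge\tfrac12\big(t_k-F(z^k)\big)\ge\kappa r_k^2.\tag{9}$$

In particular, $\operatorname{dist}(z^k,\Omega)\to0$.

By Proposition 2, Fact 3 applies to $\Omega$. With its function $\varphi$, set $v_k=\varphi(t_k-t_*)$ for large $k$. Let $j>k$. If $F(z^k)>t_j$, the concavity of $\varphi$, the KL inequality and (9) give

$$F(z^k)-t_j\le\frac{v_k-v_j}{\varphi'(F(z^k)-t_*)}\le4\kappa r_k(v_k-v_j)\le4\kappa\delta_k+(v_k-v_j)^2 .$$

The resulting bound is trivial if $F(z^k)\le t_j$. Adding $t_k-F(z^k)\le2\delta_k$ proves (6).

*Setting (C).* We may assume $t_k>t_*$ for all $k$. The definable set $F(\mathcal L)$ then contains an interval $I=(t_*,t_*+\eta)$. We shrink $\eta$ finitely often below. Put $\delta(x,w)=F(x)-\inf\ell_{x,w}$ and

$$d(t)=\inf\{\delta(x,w):F(x)=t,\ w\in W(G(x))\}\qquad(t\in I).$$

If $d(t)=0$, the infimum is attained. Indeed, by Lemma 1 a cluster point $(x,w)$ of a minimizing sequence satisfies $\ell_{x,w}\ge t$, while $\ell_{x,w}(x)=F(x)\le t$ by lower semi-continuity.

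Fact 2 therefore gives a definable curve $(x(t),w(t))$ with $F(x(t))=t$, $w(t)\in W(G(x(t)))$ and $\delta(x(t),w(t))\le2d(t)$. Put $y(t)=G(x(t))$. Evaluating $\ell_{x(t),w(t)}$ at $x(s)$, for $s<t$ in $I$, gives

$$t-s\le2d(t)+\sum_iD_i,\qquad D_i=f_i(y_i(t))+w_i(t)\big(y_i(s)-y_i(t)\big)-f_i(y_i(s)).\tag{10}$$

By Fact 1, we may assume that all $y_i$ and $w_i$ are monotone on $I$. We construct bounded non-decreasing functions $V_i$ with $D_i\le(V_i(t)-V_i(s))^2$.

If $w_i$ has a finite limit at $t_*$, we may assume it is bounded on $I$. Concavity gives $D_i\le|w_i(t)-w_i(s)|\,|y_i(t)-y_i(s)|$. Take $V_i=\pm w_i\pm y_i$, with the signs that make both terms non-decreasing.

Otherwise $y_i(t)\to0$ as $t\downarrow t_*$, so $y_i$ is non-decreasing. Fix $0<2\beta<\min(\alpha,1)$. Then $-f_i''(u)\le u^{2\beta-2}$ for all small $u>0$. If not, o-minimality would give the reverse inequality for all small $u$. Two integrations would then give $f_i(u)-f_i(0)\ge u^{2\beta}$ near zero, contradicting the Hölder bound.

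For small $0\le a\le b$, the inequality $1-a/u\le\beta^{-1}(1-(a/u)^\beta)$ now yields

$$\int_a^b(u-a)(-f_i''(u))\,du\le\frac1\beta\int_a^b(u^\beta-a^\beta)u^{\beta-1}\,du=\frac{(b^\beta-a^\beta)^2}{2\beta^2}.\tag{11}$$

For $a=y_i(s)$ and $b=y_i(t)$ the left side equals $D_i$. Take $V_i=y_i^\beta/\beta$.

Since $d(t_k)\le\delta_k$, inequality (10) gives (6) for large $k$, with $C=2/\sigma$ and $v_k=\sum_iV_i(t_k)$. □

## 5.3 Variation of the weights

**Lemma 3.** *Let $g\ge0$ have a $\Lambda$-Lipschitz derivative on $[0,\varepsilon]$. If $g(0)\le s^2$ with $0\le s\le\varepsilon$, then $-g'(0)\le(1+\Lambda/2)s$.*

*Proof.* For $s>0$, use $0\le g(s)\le s^2+sg'(0)+\Lambda s^2/2$. For $s=0$, the point $0$ minimizes $g$. □

**Proposition 4.** *Let $A$ be good at $\bar y$, with constants $\varepsilon,\Lambda$. There is $C$ such that*

$$|\langle w^{k+1},d\rangle-\langle w^k,d\rangle|\le C\sqrt{\Delta_k}$$

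*for all unit vectors $d$ parallel to $A$ and all large $k$ for which $y^k$ and $y^{k+1}$ lie within $\varepsilon$ of $\bar y$.*

*Proof.* The inner products are finite, also in (C). Indeed, if $y\in Y$ lies within $\varepsilon$ of $\bar y$ and $y_i=0$, then $d_i=0$, because $y\pm\varepsilon d\in Y$.

The function $E_{k+1}$ is non-negative on $y^{k+1}+[-\varepsilon,\varepsilon]d$ and vanishes at $y^{k+1}$. So the directional derivative $\partial_dF_2(y^{k+1})$ equals $\langle w^{k+1},d\rangle$.

By (3), $E_k(y^{k+1})\le\Delta_k$. For large $k$, Lemma 3 applies to $s\mapsto E_k(y^{k+1}\pm sd)$ and gives

$$|\partial_dF_2^k(y^{k+1})-\langle w^{k+1},d\rangle|\le\big(1+\tfrac{L+\Lambda}2\big)\sqrt{\Delta_k},\tag{12}$$

with $L=0$ in (C). In that setting $\partial_dF_2^k=\langle w^k,d\rangle$, and we are done.

Under (S), put $\hat y=(y^k+y^{k+1})/2$ and

$$B(y)=F_2^k(y)-F_2^k(\hat y)-\langle\nabla F_2^k(\hat y),y-\hat y\rangle\ge0 .$$

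We have $G((x^k+x^{k+1})/2)\le\hat y$ in each coordinate. Since $F_2^k$ is non-decreasing on $Y$ and $F_1$ is convex, (4) implies

$$B(y^k)+B(y^{k+1})=F_2^k(y^k)+F_2^k(y^{k+1})-2F_2^k(\hat y)\le2\Delta_k/\sigma .$$

Apply Lemma 3 to $B$ along all segments of length $\rho$ starting at $y^k$ or $y^{k+1}$. For large $k$, this bounds $|\nabla B|$ at both points by $(1+L/2)\sqrt{2\Delta_k/\sigma}$. Therefore

$$|\nabla F_2^k(y^{k+1})-w^k|\le(2+L)\sqrt{2\Delta_k/\sigma}.$$

Together with (12), this proves the claim. □

## 5.4 Convergence of the whole sequence

**Theorem 1.** *Let $(x^k)$ be generated by Method 1, with any $\sigma\in(0,1]$, in setting (A), (B) or (C).*

1. *The sum $\sum_k\sqrt{F(x^k)-F(x^{k+1})}$ is finite, and every cluster point is stationary.*
2. *The sequence $(x^k)$ converges unless two of its cluster points form a tie. A limit $x^*$ is a critical point of $F$ if $W(G(x^*))$ is a single finite vector, which is always the case in (A).*
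3. *For IRL1, all runs from all starting points converge if and only if the problem has no tie.*

*Proof.* Part 1 is contained in Propositions 2 and 3. The statement on criticality was shown after Definition 2. For the rest of part 2, suppose that $\Omega$ contains no tie but has more than one point.

*Step 1: the steps vanish.* Otherwise, along a subsequence, $x^k\to x$, $x^{k+1}\to x'\ne x$ and $w^k\to w$. By convexity of $F_2^k$,

$$\ell_{x^k,w^k}(x^{k+1})\le Q_k(x^{k+1})\le t_k .$$

Lemma 1 gives $\ell_{x,w}(x')\le t_*$. By Proposition 2, $\min\ell_{x,w}=F(x)=F(x')=t_*$. So $(x,x')$ is a tie, which was excluded.

*Step 2: localization to one subspace.* For $A\in\mathcal A$, let $\Omega_A$ be the set of $x\in\Omega$ such that $A$ is good at $G(x)$. These countably many sets cover the compact space $\Omega$. By Baire's theorem, the closure of some $\Omega_A$ contains a non-empty relatively open set $O\subset\Omega$. As $A$ is closed, $G(O)\subset A$.

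Choose $x\in O\cap\Omega_A$, and let $\varepsilon$ be the constant of Definition 1 at $G(x)$. Choose $r>0$ so small that

- every cluster point within distance $r$ of $x$ lies in $O$;
- some cluster point has distance greater than $r$ from $x$;
- $|G(z)-G(x)|\le\varepsilon$ whenever $|z-x|\le2r$.

*Step 3: leaving the ball produces a tie.* Take $k_j\to\infty$ with $x^{k_j}\to x$. Let $l_j$ be the first index after $k_j$ with $|x^{l_j}-x|>r$. By Step 1, for large $j$ all of $x^{k_j},\dots,x^{l_j}$ lie within $2r$ of $x$. After passing to a subsequence,

$$x^{l_j}\to x',\qquad|x'-x|=r,\qquad w^{k_j}\to w,\qquad w^{l_j}\to w'.$$

Both $x$ and $x'$ lie in $O$, so $d=G(x')-G(x)$ is parallel to $A$. By Propositions 4 and 3,

$$|\langle w^{l_j},d\rangle-\langle w^{k_j},d\rangle|\le C|d|\sum_{k\ge k_j}\sqrt{\Delta_k}\to0 .$$

As in Proposition 4, $d_i=0$ wherever $w_i$ or $w_i'$ is infinite. Hence $\langle w,d\rangle=\langle w',d\rangle$ is finite, and

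$$\ell_{x,w}(x')+\ell_{x',w'}(x)=F(x)+F(x')+\langle w,d\rangle-\langle w',d\rangle=2t_* .$$

By Proposition 2, each term on the left is at least $t_*$. Thus $\ell_{x,w}(x')=t_*$, and $(x,x')$ is a tie. This contradiction proves part 2.

For part 3, sufficiency follows from part 2. Conversely, let $(x,x')$ be a tie with weight $w$. Then $\ell_{x,w}(x')=F(x')$, so the affine majorizer of $F_2$ at $G(x)$ also touches at $G(x')$. This implies $w\in W(G(x'))$. In the Lipschitz case it is the definition of a supergradient. In the Hölder case, $f_i$ is affine with slope $w_i$ between $G_i(x)$ and $G_i(x')$ whenever these differ. Hence $\ell_{x',w}=\ell_{x,w}$, and $x,x',x,x',\dots$ is an exact run of IRL1. □

There is no tie if the linearized problems at stationary points have unique solutions, for instance if $F_1$ is strictly convex.

**Remark 1.** If all $Q_k$ are $\mu$-strongly convex, then (4) gives $|x^{k+1}-x^k|^2\le8\Delta_k/(\mu\sigma)$. Proposition 3 then yields finite length. This recovers the conclusion of [21, Theorem 2] in setting (A), now with inexact steps. Finite length also follows under (S) for definable data with any locally Lipschitz $F_2$, flat or not.

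**Remark 2.** By (7), at most $M/\sqrt{\sigma\tau}$ iterations decrease the energy by $\tau$ or more, uniformly over $x^0\in\mathcal L$. An energy-based stopping rule such as [21, (20)] therefore needs $O(\tau^{-1/2})$ outer iterations. Monotonicity alone gives $O(\tau^{-1})$, see [20, Corollary 3.3]. The constant $M$ is not explicit.

Condition (S) cannot simply be omitted for general majorizers, even if $F_1$ is strongly convex and $F_2$ is smooth.

**Example 2.** On $\mathbb R^2$, let $h(x)=|x|$ for $|x|\ge\frac12$ and $h(x)=|x|^2+\frac14$ otherwise. Take $G=\mathrm{id}$ and

$$F_1(x)=|x|^2-4(x_1+x_2),\qquad F_2(x)=1-2h(x)+4(x_1+x_2).$$

The data are semi-algebraic, and there is no tie. Write $x^k=(1+r_k)e$ with $|e|=1$ and $0<r_k\le\frac12$. Let $e^\perp$ be $e$ rotated by $\pi/2$, and put $\nu=\sqrt{1-r_k^2}\,e+r_ke^\perp$. The function

$$F_2^k(x)=1-2\langle e,x\rangle+2|\langle\nu,x-x^k\rangle|+4(x_1+x_2)$$

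is a valid majorizer. It gives $Q_k(x)=|x-e|^2+2|\langle\nu,x-x^k\rangle|$, whose minimizer is $x^{k+1}=e+r_k\sqrt{1-r_k^2}\,\nu$. Thus

$$r_k(1-r_k^2)\le r_{k+1}\le r_k\sqrt{1-r_k^2}.$$

The upper bound gives $r_k\to0$, and the lower bound then forces $\sum_kr_k^2=\infty$. The polar angle increases by $(1+o(1))r_k^2$ in step $k$. So $\Omega$ is the whole unit circle.

# 6 Prototypes for imaging and sparse recovery

For the usual regularizers, ties can be excluded directly. Consider setting (C) with

$$F(x)=F_1(x)+\sum_if_i(G_i(x)),\qquad G_i(x)=h_i(|K_ix-b_i|),$$

where the $h_i\colon[0,\infty)\to[0,\infty)$ are convex and strictly increasing. Let $K$ be the matrix with blocks $K_i$. Choosing the identity, the square or the Huber function for $h_i$ turns Algorithm 2 into reweighted $\ell_1$, IRLS or the reweighted Huber algorithm.

**Proposition 5.** *Let all $f_i$ be strictly concave.*

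1. *Suppose $F_1$ has at most one minimizer on each translate of $\ker K$ that meets its domain. Then every run converges.*
2. *Suppose $h_i=\mathrm{id}$ and the $f_i$ are strongly concave on bounded intervals. Then $\sum_k|K(x^{k+1}-x^k)|<\infty$ for every run.*

*Proof.* Each $f_i$ is strictly concave and non-decreasing on $[0,\infty)$. So its weights are bounded below by a positive constant on bounded sets.

1. Let $(x,x')$ be a tie with weight $w$. From $\ell_{x,w}(x')=F(x')$ and strict concavity we get $G(x)=G(x')$. If $K_ix\ne K_ix'$, then $G_i$ is strictly smaller at the midpoint, because the Euclidean ball is strictly convex. Since $w_i>0$, so is $\ell_{x,w}$, a contradiction. Hence $x'\in x+\ker K$. On this set $G$ is constant, so both points minimize $F_1$ there, contrary to the assumption. Theorem 1 applies.

2. Put $a=K_ix^k-b_i$ and $a'=K_ix^{k+1}-b_i$. If $w_i^k=\infty$, then $a=a'=0$. Otherwise (3) and strong concavity give $(|a|-|a'|)^2\le C\Delta_k$, and (4) gives $w_i^k(|a|+|a'|-|a+a'|)\le2\Delta_k/\sigma$. Since $a$ and $a'$ are bounded,
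$$|a-a'|^2=(|a|-|a'|)^2+(|a|+|a'|)^2-|a+a'|^2\le C'\Delta_k .$$
Proposition 3 completes the proof. □

**Example 3** (denoising)**.** Let $D$ be the discrete gradient of an image with $N$ pixels, and consider

$$\lambda\|u-f\|_1+\sum_i\log(1+\mu|Du|_i).$$

The kernel of $D$ consists of the constant images. If $N$ is odd, the median is unique, and Proposition 5 shows that every IRL1 run converges to a critical point. This covers problems (23) and (26) of [21], where $N=154401$.

The same holds for the penalty $\frac12\log(1+\mu s^2)$ of [21, (22)], where $N=6305$, under Huber reweighting with parameter $\varepsilon\ge\mu^{-1/2}$. There the weight $\mu\max(s,\varepsilon)/(1+\mu s^2)$ is strictly decreasing in $s$, so $f_i$ is strictly concave.

Parity matters. For two pixels, $f=(0,1)$, $\lambda=\frac12$ and $\mu=1$, any two distinct images $(s,s)$ with $s\in[0,1]$ are tied.

**Example 4** (total generalized variation)**.** In [21, (27)], $F_1(u,v)=\frac\lambda2|u-f|^2$ and $K(u,v)=(Du-v,Dv)$, with logarithmic penalties. On $\ker K$ the variable $u$ determines $v$, so $F_1$ is strictly convex on each translate of $\ker K$. Every IRL1 run converges to a critical point.

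The subproblems in Examples 3 and 4 grow only linearly in some directions, so [21, Theorem 2] does not apply to them.

**Example 5** (sparse recovery)**.** Let $F_1$ be the indicator function of a non-empty closed convex definable set, such as $\{|Ax-b|\le\eta\}$. Let the penalty be $\sum_i\log(\varepsilon+|x_i|)$ with $\varepsilon>0$, as in [5], or $\sum_i|x_i|^p$ with $0<p<1$. Then every run of IRL1 has finite length.

# 7 Conclusion

In settings (A), (B) and (C), iteratively reweighted algorithms can fail to converge only if two cluster points are tied. This needs neither strong convexity nor exact subproblem solutions, and for definable data it covers a large class of non-smooth penalties. For IRL1 the criterion is exact.

The result has three limits. When ties exist, it does not decide whether a particular rule for selecting solutions converges. For a non-smooth $F_2$ without flat singularities, we obtain only the bound (7) and its consequences in Remarks 1 and 2. At kinks and infinite slopes, the limit is stationary in the sense of Definition 2, which can be weaker than $0\in\partial F$.

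# 8 Appendix

## 8.1 Mathematical preliminaries

We refer to [8] for o-minimal structures. Definable subsets of $\mathbb R$ are finite unions of points and intervals. First-order constructions, such as closures, infima and derivatives, preserve definability. There is an o-minimal structure containing all semi-algebraic functions, the logarithm and all real powers. We identify $[0,\infty]$ with $[0,1]$ by $w\mapsto w/(1+w)$.

**Fact 1** (monotonicity, [8, Section 4])**.** *For a definable real function on an interval, there is a finite partition into points and open intervals such that the function is $C^2$ and monotone on each open interval. In particular, a bounded definable function has bounded variation.*

**Fact 2** (definable choice, [8, Section 4])**.** *Every definable family of non-empty sets has a definable selection.*

A proper lsc function $F$ has the *KL property* at $\bar x\in\operatorname{dom}\partial F$, where $\partial$ is the limiting subdifferential, if the following holds. There are $\eta>0$ and a continuous concave $\varphi\colon[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that

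$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{13}$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\eta$. A *KL function* has this property at every point of $\operatorname{dom}\partial F$.

**Fact 3** (uniform KL property, [4, Lemma 6])**.** *Let $F$ be constant on a compact set $\Omega$ and have the KL property at each of its points. Then there are $\varepsilon,\eta>0$ and one function $\varphi$ such that (13) holds whenever $\bar x\in\Omega$, $\operatorname{dist}(x,\Omega)<\varepsilon$ and $0<F(x)-F(\bar x)<\eta$.*
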